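# An exactly solvable one-sided goodness of fit test with asymptotically maximin local levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local levels of a goodness of fit (GOF) test are the null probabilities with which the individual order statistics violate their critical values. Among one-sided level $\alpha$ tests of this type, the test with equal local levels maximizes the smallest local level, but no manageable formula for its size is known. We construct a one-sided test that has such a formula and asymptotically attains the same optimum. Its statistic $T_n$ is a minimum of zeros of Krawtchouk polynomials. For $n$ i.i.d. observations from a specified continuous null distribution,
$$\mathbb P(T_n>x)=\prod_{k=1}^n(1-x/k),\qquad 0\le x\le 1 .$$
We give an explicit lower bound for all local levels of this test, valid for every $n$. If $\alpha$ is bounded away from one and is at least a fixed negative power of $n$, no one-sided level $\alpha$ test of this type improves on the bound at all ranks by more than a factor $1+O(\log\log n/\log n)$. We also obtain a finite sample tail inequality with best possible constant for the one-sided exact Berk–Jones statistic, and tests of explicit size for every positive continuous shape of local levels on a logarithmic rank scale.

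## 1. Introduction

Testing the fit of i.i.d. observations $X_1,\dots,X_n$ to a specified continuous distribution reduces to testing uniformity on $[0,1]$. We study one-sided tests given by
$$\varphi=1\quad\text{iff}\quad X_{i:n}\le c_{i,n}\ \text{ for some } i\in\{1,\dots,n\},\tag{1.1}$$
where $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics and $0\le c_{1,n}\le\dots\le c_{n,n}<1$. All probabilities are computed under uniformity, in which case we also write $U_{i:n}$ for $X_{i:n}$. Uniformity is least favourable among the distribution functions with $F(t)\le t$.

Let $F_{i,n}$ be the beta distribution function of $U_{i:n}$. Following Gontscharuk, Landwehr and Finner [9], we call
$$\alpha_{i,n}=F_{i,n}(c_{i,n}),\qquad i=1,\dots,n,$$
the *local levels* of $\varphi$. Throughout, $H_n=\sum_{k\le n}1/k$ and $u_n=\log\log n$, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

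Section 1.1 reviews tests with equal local levels, and Section 1.2 reviews tests whose size is known explicitly. Section 1.3 describes how far the two properties can be combined.

### 1.1. GOF tests with equal local levels

Let $\alpha_n^{\rm loc}=\alpha_n^{\rm loc}(\alpha)$ be the common local level for which (1.1) has size $\alpha$. The resulting test rejects iff
$$M_n^+=\min_{1\le i\le n}F_{i,n}(X_{i:n})\le\alpha_n^{\rm loc}.$$
The statistic $M_n^+$ goes back to Berk and Jones [1]. Rejection regions grow with the local levels, so $\alpha_n^{\rm loc}$ is the largest value of $\min_i\alpha_{i,n}$ that a level $\alpha$ test (1.1) can have. The relation
$$\alpha_n^{\rm loc}\sim\frac{-\log(1-\alpha)}{2u_n\log n}\tag{1.2}$$
for fixed $\alpha$ is stated in [9, Lemma 5.1] and proved in [8] and [12].

For finite $n$, the authors of [9] give the bounds $\alpha/n$ and $\alpha$ and point out the lack of a manageable formula. In practice the test is calibrated by numerical recursions [12], or by tables and empirically fitted corrections of (1.2), cf. [8, 18]. For related statistics, Li and Siegmund [11] derive analytic approximations, and Dümbgen and Wellner [6] prove exponential inequalities.

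### 1.2. GOF tests with explicit null distributions

The classical tests with an explicit size have very uneven local levels. The one-sided Kolmogorov–Smirnov test [2] has local level zero at its first ranks, the number of which is of order $\sqrt n$. The critical values $c_{i,n}=\alpha i/n$ of Daniels [4] and Simes [17] give size exactly $\alpha$, but their local levels decay exponentially in $i$. Sarkar [15] extended the Daniels–Simes identity to critical values with $c_{i,n}^k=\alpha\binom ik/\binom nk$ for a fixed $k$.

Our construction uses two known ideas. First, non-crossing probabilities of order statistics are values of Appell or Sheffer polynomials, cf. Niederhausen [13] and Denuit, Lefèvre and Picard [5]. Second, one can choose a mixture of martingales and let it define the boundary, as Robbins and Siegmund [14] do for Brownian motion. Lemma 2.1 below is an elementary combination of these ideas. Our contribution is a particular mixture and the analysis of its local levels. Its Gaussian counterpart is the treatment of square root boundaries by parabolic cylinder functions, cf. Breiman [3] and Shepp [16].

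### 1.3. Results and outline

In Section 2 we define the *Krawtchouk test*. Its size is $1-\prod_{k\le n}(1-x/k)$ for every $n$, where $x\in(0,1)$ is its threshold. In Section 3 we bound all its local levels from below by an explicit function of $x$ alone. This yields
$$\mathbb P(M_n^+\le a)\le 2H_n\,a\log(1/a),\qquad n\ge1,\quad 0<a\le 1/e .$$

Section 4 contains the matching impossibility result, for $n^{-A}\le\alpha\le1-1/A$ with $A$ fixed. The smallest local level of the Krawtchouk test is within a factor $1+O(u_n/\log n)$ of the best possible value $\alpha_n^{\rm loc}$. It follows that the constant 2 above cannot be reduced. To our knowledge, no earlier test with a closed-form size has all its local levels at least of the order (1.2).

Section 5 treats unequal local levels, and Section 6 discusses the finite case and open questions. The proofs are given in Appendices A, B and C.

## 2. The Krawtchouk test and its null distribution

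Fix $n$, write $[a]_k=a(a-1)\cdots(a-k+1)$, and put
$$r_k(i,t)=\frac{[i]_k}{[n]_k}\,t^{-k},\qquad 0\le i,k\le n,\quad t>0 .$$
The following lemma turns a set of weights into a test of known size.

**Lemma 2.1.** *Let $w_1>0$ and $w_2,\dots,w_n\ge0$ satisfy $\sum_kw_k\le1$, and let $S_i(t)=\sum_{k=1}^nw_kr_k(i,t)$. The equations $S_i(c_i)=1$ have unique positive solutions $c_1<\dots<c_n\le1$, and*
$$\mathbb P(U_{i:n}\le c_i\text{ for some }i)=\sum_{k=1}^nw_k .\tag{2.1}$$
*Consequently, for arbitrary $v_1,\dots,v_n\ge0$ and $a>0$,*
$$\mathbb P\Big(\max_{1\le i\le n}\sum_{k=1}^nv_kr_k(i,U_{i:n})\ge a\Big)\le\frac1a\sum_{k=1}^nv_k .\tag{2.2}$$

A single weight corresponds to the identities of Daniels, Simes and Sarkar. We use all $n$ weights. For $0<x\le1$ put
$$\Pi_k(x)=\prod_{j=1}^k\Big(1-\frac xj\Big),\qquad w_k(x)=\frac xk\,\Pi_{k-1}(x)=(-1)^{k-1}\binom xk ,\tag{2.3}$$
with $\Pi_0=1$, and denote the resulting critical values by $c_{i,n}(x)$. For these weights, $1-S_i(t)$ equals
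$$K_i(x;t)=\sum_{k=0}^i(-1)^k\binom xk r_k(i,t)={}_2F_1(-i,-x;-n;1/t).\tag{2.4}$$

As functions of $x$, these are the Krawtchouk polynomials. For $0<t<1$ they are orthogonal with respect to the binomial distribution with parameters $n$ and $t$, cf. [10, Section 1.10]. In particular, for $1\le i\le n$ the zeros of $K_i(\cdot\,;t)$ are simple and lie in $(0,n)$. Let $\xi_i(t)$ be the smallest zero, and define
$$T_n=\min_{1\le i\le n}\xi_i(X_{i:n}).$$

**Theorem 2.1 (Exact null distribution).** *For $0<x\le1$ and $0<t<1$, the conditions $\xi_i(t)\le x$, $K_i(x;t)\le0$ and $t\le c_{i,n}(x)$ are equivalent. For every $n\ge1$,*
$$\mathbb P(T_n>x)=\Pi_n(x),\qquad 0\le x\le1 .\tag{2.5}$$

Thus $1-\Pi_n(T_n)$ is an exactly uniform $p$-value. For $0<\alpha<1$, let $x_n(\alpha)\in(0,1)$ solve $\Pi_n(x)=1-\alpha$. The *Krawtchouk test* of level $\alpha$ rejects iff $T_n\le x_n(\alpha)$, and it is of the form (1.1). Since $1-xH_n\le\Pi_n(x)\le e^{-xH_n}$,
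$$\alpha/H_n\le x_n(\alpha)\le-\log(1-\alpha)/H_n .\tag{2.6}$$
Theorem 2.1 also shows that $c_{i,n}(x)$ is non-decreasing in $x$. Hence
$$c_{i,n}(x)\le c_{i,n}(1)=i/n .\tag{2.7}$$

**Remark 2.1.** A two-sided test results from applying the level $\alpha/2$ test both to the $X_j$ and to the $1-X_j$. One rejection event is decreasing in the observations and the other is increasing. By the inequalities of Harris and Bonferroni, the size lies in $[\alpha-\alpha^2/4,\alpha]$ for every $n$. The analogous bounds for $M_n^+$ are given in [12, Theorem 5.1].

## 3. Finite sample bounds for local levels

Write $\alpha^{\rm K}_{i,n}(x)=F_{i,n}(c_{i,n}(x))$ for the local levels of the Krawtchouk test with threshold $x$. Define
$$\Lambda(b)=\int_1^b\frac{\Phi(z)^2}{\phi(z)}\,dz,\qquad b(x)=\Lambda^{-1}(1/x),\qquad \eta(x)=\Phi(-b(x)).$$
The function $\eta$ is increasing. Integration by parts gives, as $b\to\infty$,
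$$\Lambda(b)=\frac{1+b^{-2}+O(b^{-4})}{b\,\phi(b)},\qquad \Phi(-b)=\frac{\phi(b)}b\big(1-b^{-2}+O(b^{-4})\big).$$
Therefore, as $x\to0$,
$$\eta(x)=\frac{x}{2\log(1/x)+\log\log(1/x)-\log\pi+o(1)},\qquad\frac{d\log\eta(x)}{d\log x}\to1 .\tag{3.1}$$

The next bound does not depend on the rank or on the sample size. It covers extreme, intermediate and central ranks at once.

**Theorem 3.1 (Uniform lower bound).** *For all $n\ge1$, $1\le i\le n$ and $0<x<1$,*
$$\alpha^{\rm K}_{i,n}(x)\ge\eta(x).$$
*In particular, $\mathbb P(M_n^+\le\eta(x))\le1-\Pi_n(x)$, and $\alpha_n^{\rm loc}(\alpha)\ge\eta(x_n(\alpha))$ for all $0<\alpha<1$.*

A slightly weaker form needs no special functions. It replaces the Bonferroni factor $n$ by $2H_n\log(1/a)$.

**Theorem 3.2 (Tail inequality).** *For all $n\ge1$ and $0<a\le1/e$,*
$$\mathbb P(M_n^+\le a)\le2H_n\,a\log(1/a).\tag{3.2}$$

## 4. Asymptotic optimality of the local levels

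Put
$$\varepsilon_n=u_n/\log n,\qquad m_n=\lceil(\log n)^5\rceil,$$
and fix $A\ge2$. In this section, constants depend only on $A$, and $n$ is sufficiently large in terms of $A$.

The first result shows that the bound of Theorem 3.1 is asymptotically attained, except possibly at the $m_n$ most extreme ranks on either side.

**Theorem 4.1 (Asymptotically equal local levels).** *Uniformly in $m_n\le i\le n-m_n$ and in*
$$n^{-A}\le x\le A/\log n,\tag{4.1}$$
*we have $\alpha^{\rm K}_{i,n}(x)=\eta(x)\,[1+O(\varepsilon_n)]$.*

At the excluded ranks the local levels can be considerably larger. For example, $c_{1,n}(x)=x/n$, so $\alpha^{\rm K}_{1,n}(x)\sim x$. The next theorem shows that little can be gained by redistributing this surplus, or by any other choice of critical values.

**Theorem 4.2 (Maximin property).** *There is a constant $C$ such that the following holds for $n^{-A}\le\alpha\le1-1/A$ and $x=x_n(\alpha)$.*

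(i) *Every test (1.1) of size at most $\alpha$ satisfies $\min_i\alpha_{i,n}\le(1+C\varepsilon_n)\eta(x)$. Hence*
$$\eta(x)\ \le\ \min_{1\le i\le n}\alpha^{\rm K}_{i,n}(x)\ \le\ \alpha_n^{\rm loc}(\alpha)\ \le\ (1+C\varepsilon_n)\,\eta(x).\tag{4.2}$$

(ii) *Every sample rejected by the equal local levels test of size $\alpha(1-C\varepsilon_n)$ is rejected by the Krawtchouk test of size $\alpha$. If both tests have size $\alpha$, their decisions differ with null probability at most $2C\alpha\varepsilon_n$.*

The first assertion of (ii) is an inclusion of rejection regions. It therefore gives a power comparison under every alternative.

**Remark 4.1.** The constant 2 in (3.2) is best possible. Take $\alpha=1/n$ and $a=\alpha_n^{\rm loc}(\alpha)$. Then (2.6), (3.1) and (4.2) give $2H_na\log(1/a)\sim\alpha=\mathbb P(M_n^+\le a)$.

**Remark 4.2.** For fixed $\alpha$ and $\tau=-\log(1-\alpha)$, we have $x_n(\alpha)=(\tau/\log n)[1+O(1/\log n)]$. Thus (3.1) and (4.2) recover (1.2) in the sharper form
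$$\alpha_n^{\rm loc}=\frac{\tau}{\big(2u_n+\log u_n-\log(\pi\tau^2)+o(1)\big)\log n}.$$

## 5. Exact GOF tests with prescribed shapes of local levels

It is proposed in [9] to tailor a test by enlarging the local levels at ranks of particular interest; see also the shape functions in [7]. This can be done without losing the explicit size. Put
$$\kappa_i=\sqrt{\frac{in}{n+1-i}},\qquad v_{i,n}=\frac{\log\kappa_i}{\log n}\in[0,1].$$
For $0<\beta<1$, the ranks $n^\beta$ and $n-n^\beta$ correspond asymptotically to $v=\beta/2$ and $v=1-\beta/2$.

**Theorem 5.1 (Prescribed shapes).** *Let $h:[0,1]\to(0,\infty)$ be continuous. For large $n$, let $\varphi_n^h$ be the test of Lemma 2.1 with weights*
$$w_k=\frac{\gamma_k}k\prod_{j<k}\Big(1-\frac{\gamma_j}j\Big),\qquad\gamma_k=\frac{h(\log k/\log n)}{\log n}.$$
*Its size is exactly $1-\prod_{k\le n}(1-\gamma_k/k)$, which tends to $1-\exp(-\int_0^1h)$. Its local levels satisfy*
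$$\alpha_{i,n}\ge[1-o(1)]\,\frac{h(v_{i,n})}{2u_n\log n}\qquad\text{uniformly in }1\le i\le n,\tag{5.1}$$
*with asymptotic equality uniformly in $m_n\le i\le n-m_n$. Conversely, for every sequence of tests (1.1) satisfying (5.1), the lower limit of the sizes is at least $1-\exp(-\int_0^1h)$.*

## 6. Concluding remarks

In the one-sided case, an explicit null distribution costs asymptotically nothing in terms of the smallest local level. For moderate $n$, however, the factor in (4.2) is noticeable. For $n=1000$ and $\alpha=0.05$ we get $x_n(\alpha)\approx0.00685$ and $b(x_n(\alpha))\approx3.20$. The table compares the resulting guarantee with the values reported in [9].

| Quantity | Value |
|---|---|
| Bonferroni bound $\alpha/n$ | 0.00005 |
| Guaranteed local level $\eta(x_n(\alpha))$ | 0.00069 |
| $\alpha_n^{\rm loc}$, computed numerically | 0.00122 |
| Approximation (1.2), which does not keep the level | 0.00192 |

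We do not know whether the order $\varepsilon_n$ in (4.2) is exact. We also have no exact two-sided analogue of (2.5), only the bounds of Remark 2.1.

## Appendix A: Proofs of Section 2

**Proof of Lemma 2.1.** For $i\ge1$, the function $S_i$ decreases strictly from $\infty$ to $0$. Moreover, $S_i(t)$ is strictly increasing in $i$, and $S_n(1)=\sum_kw_k\le1$. This proves the claims about the $c_i$.

Consider the polynomials $Q_i(t)=t^i(1-S_i(t))$, with $Q_0=1$. Since $(i-k)[i]_k=i[i-1]_k$, we have $Q_i'=iQ_{i-1}$. Together with $Q_i(c_i)=0$, this gives $Q_i(t)=i\int_{c_i}^tQ_{i-1}$. By induction, for $t\ge c_i$,
$$Q_i(t)=i!\,\operatorname{vol}\{t_1<\dots<t_i<t:\ t_j>c_j\text{ for all }j\le i\}.$$
Hence the acceptance probability is $Q_n(1)=1-\sum_kw_k$, which is (2.1).

Inequality (2.2) is trivial if $\sum_kv_k\ge a$. Otherwise, apply (2.1) to the weights $v_k/a$ with the first one increased by $\delta$, and let $\delta\downarrow0$. $\square$

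**Proof of Theorem 2.1.** We first show that $K=K_i(\cdot\,;t)$ has at most one zero in $(0,1]$. Suppose that $x_1<x_2$ are two such zeros. The polynomial
$$K(x)\cdot\frac{K(x)}{(x-x_1)(x-x_2)}$$
is non-negative on $\{0,\dots,n\}$. By orthogonality, its binomial expectation is zero, so it vanishes at all these $n+1$ points. This is impossible, since it has at most $i\le n$ distinct zeros.

Since $K(0)=1$ and the zeros are simple, $\xi_i(t)\le x$ iff $K_i(x;t)\le0$. By (2.4), this is equivalent to $t\le c_{i,n}(x)$. Finally, $w_k(x)=\Pi_{k-1}(x)-\Pi_k(x)$, so the weights sum to $1-\Pi_n(x)$. Now (2.5) follows from (2.1). $\square$

## Appendix B: Proofs of Section 3

Fix $i$ and $n$. Write $B=F_{i,n}$ and
$$f(t)=B'(t)=i\binom ni t^{i-1}(1-t)^{n-i},\qquad\omega(t)=\frac{t^2(1-t)}i\,f(t).$$
For $0<x<1$, put $y(t)=K_i(x;t)$ and $c=c_{i,n}(x)$. Since the weights are non-negative, $y$ is increasing and concave, with $y(c)=0$.

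**Lemma B.1.** *For $0<t\le1$,*
$$\omega(t)y'(t)=x\int_t^1f(v)\Big(y(v)+\frac{v\,y'(v)}i\Big)dv .\tag{B.1}$$

**Proof.** By (2.4), the coefficients of $y(t)=\sum_ka_kt^{-k}$ satisfy
$$(k+1)(n-k)a_{k+1}=(k-x)(i-k)a_k .$$
Comparing coefficients gives
$$t^2(1-t)y''+t\big[i+1+x-(n+2)t\big]y'+ixy=0 .$$
After multiplication by $f/i$, this reads $(\omega y')'=-xf\,(y+ty'/i)$. Integrate and use $\omega(1)=0$. $\square$

The next lemma compares the beta and normal distributions without an error term.

**Lemma B.2.** *If $B(t)=\Phi(-z)$ with $z\ge1$, then $f(t)\omega(t)\le\phi(z)^2$.*

**Proof.** Put $\nu=n+\frac12$, $s=i/\nu$, $q=\nu-i$ and $\rho=q/s\ge\frac12$. Let
$$J(t)=\sqrt{f(t)\omega(t)}=\sqrt i\binom ni t^i(1-t)^q .$$
This function increases on $(0,s)$, and
$$J(t)=J(s)e^{-\nu D(t)},\qquad D(t)=\int_t^s\frac{s-v}{v(1-v)}\,dv .$$

*Step 1: the maximum of $J$.* Define $\delta$ by $\sqrt{2\pi}J(s)=e^\delta$. Stirling's formula for $i!$ gives, with some $\vartheta\in(0,\frac1{12})$,
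$$\delta=-\vartheta+\sum_{j=n-i+1}^n\Big(\log j-\int_{j-1/2}^{j+1/2}\log v\,dv\Big).$$
The $j$th summand equals $-\int_0^{1/2}\log(1-v^2/j^2)\,dv$. It therefore lies between $0$ and $1/[24(j^2-\frac14)]$. These upper bounds telescope, and we obtain
$$-\frac1{12}\le\delta\le\frac1{24}\Big(\frac1q-\frac1\nu\Big)=\frac1{24\rho}.\tag{B.2}$$
In particular $J(s)>\phi(1)$, so $J(t_1)=\phi(1)$ for some $t_1\in(0,s)$. On $(0,t_1]$, define $\zeta(t)\ge1$ by $\phi(\zeta)=J$. Then $\zeta^2=2\nu D-2\delta$.

*Step 2: a differential inequality.* For $0<t\le t_1$, put $d=(s-t)/(1-t)\in(0,1)$. Direct calculation gives
$$R:=\Big(\frac{J'(t)}{f(t)}\Big)^2=\frac{\nu(s-t)^2}{s(1-t)}=\frac{\rho d^2}{1-d}.$$
We claim that $R\le\zeta^2$. This is clear if $R\le1$, so let $R>1$. For $t\le v\le s$,
$$\frac1{v(1-v)}\ge\frac1s\Big(\frac1{1-t}+\frac{v-t}{(1-t)^2}\Big),$$
and integration yields $2\nu D\ge R+Rd/3$.

If $d\ge\frac12$, then $\rho d\ge\frac14$. If $d<\frac12$, then $\rho d=R(1-d)/d>1$. In both cases, $Rd/3\ge1/(12\rho)\ge2\delta$ by (B.2). This proves the claim.

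*Step 3: integration.* On $(0,t_1]$, Step 2 gives
$$\frac d{dt}\Phi(-\zeta(t))=\frac{J'(t)}{\zeta(t)}\le f(t).$$
Since $\zeta(0+)=\infty$, it follows that $\Phi(-\zeta(t))\le B(t)$ there. In particular, $B(t_1)\ge\Phi(-1)$. Hence $B(t)=\Phi(-z)$ with $z\ge1$ implies $t\le t_1$ and $z\le\zeta(t)$. Thus $J(t)=\phi(\zeta(t))\le\phi(z)$. $\square$

**Proof of Theorem 3.1.** Let $Y=\int_c^1fy>0$. Since $y$ is increasing, for $c\le t<1$ we have
$$\frac{\int_t^1fy}{1-B(t)}\ge\frac Y{1-B(c)}\ge Y .$$
Thus (B.1) gives $\omega y'\ge xY(1-B)$ on $[c,1)$. Integration by parts yields
$$Y=\int_c^1(1-B)\,y'\,dt\ge xY\int_c^1\frac{(1-B)^2}{\omega}\,dt .$$

Write $B(c)=\Phi(-z^*)$. We have to show that $z^*\le b(x)$. Since $b(x)>1$, we may assume $z^*>1$. Substitute $B(t)=\Phi(-z)$, keep only $1\le z\le z^*$, and apply Lemma B.2:
$$\frac1x\ge\int_c^1\frac{(1-B)^2}{f\omega}\,dB\ge\int_1^{z^*}\frac{\Phi(z)^2}{\phi(z)^2}\,\phi(z)\,dz=\Lambda(z^*).$$
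This proves $\alpha^{\rm K}_{i,n}(x)\ge\eta(x)$. Consequently $\{M_n^+\le\eta(x)\}\subseteq\{T_n\le x\}$, which gives the remaining assertions. $\square$

**Proof of Theorem 3.2.** Write $a=\Phi(-b)$ and $\ell=\log(1/a)\ge1$.

First let $b\ge1.7$. We show that $\Lambda(b)\ge1/(2a\ell)$. Let $Z$ be standard normal and $\mu=\mathbb E(Z\mid Z>b)=\phi(b)/a$. By Jensen's inequality,
$$e^{\mu^2}\le\mathbb E(e^{\mu Z}\mid Z>b)\le e^{\mu^2/2}/a,$$
so $\phi(b)^2\le2a^2\ell$. Also $(1-a)^2\ge1-1/\ell$, because $2a\ell<1$. Hence
$$\Lambda'(b)=\frac{(1-a)^2}{\phi(b)}\ge\phi(b)\,\frac{\ell-1}{2a^2\ell^2}=\frac d{db}\,\frac1{2a\ell}.$$

It remains to check the value $b=1.7$, where $1/(2a\ell)<3.61$. With $\lambda=\phi/\Phi$, we have $(\log(\Phi^2/\phi))''=1-2\lambda(z+\lambda)$. This is positive on $[1,\infty)$, since $\lambda\le z\lambda<0.29$ there. The integrand of $\Lambda$ is therefore convex, and the midpoint rule gives
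$$\Lambda(1.7)\ge0.7\,\Phi(1.35)^2/\phi(1.35)>3.62 .$$
Now Theorem 3.1 with $x=1/\Lambda(b)<1$ yields $\mathbb P(M_n^+\le a)\le xH_n\le2H_na\ell$.

Next let $b<1.7$, so that $1\le\ell\le3.12$. Since $\mathbb P(M_n^+\le a)\le\min(1,na)$, it suffices to show that $\min(e^\ell,n)\le2\ell H_n$. This is clear for $n\le2$.

For $n\ge3$, put $v=\min(\ell,\log n)\in[1,3.12]$. The concave function $\log(2v(v+0.57))-v$ is positive at both ends of this interval. Since $H_n\ge\log n+0.57$, we get $e^v\le2v(v+0.57)\le2\ell H_n$. $\square$

## Appendix C: Proofs of Sections 4 and 5

All estimates are uniform in the range (4.1), and $A$ is enlarged when necessary. In this range, $\Pi_n(x)\ge e^{-2xH_n}$ is bounded away from zero, $b(x)\to\infty$, and $b(x)=O(\sqrt{\log n})$.

**Proof of Theorem 4.1.** By Theorem 3.1, only the upper bound is needed. We use the functions $B,f,\omega,y$ of Appendix B, and now put $s=i/n$ and $\sigma^2=s(1-s)/n$. Then $n\sigma\ge\sqrt{m_n/2}$.

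Let $t=s-\sigma z$ with $0\le z=O(\sqrt{\log n})$. Stirling's formula and Taylor expansion give the first two of the following relations, with relative error $O((1+z^3)/(n\sigma))=O(1/\log n)$:
$$\frac{\sigma f(t)}{\phi(z)},\quad\frac{\omega(t)}{\sigma\phi(z)},\quad\frac{B(t)}{\Phi(-z)}\ =\ 1+O(1/\log n).\tag{C.1}$$
The third follows by integrating the first over $[z,z+\sqrt{\log n}]$. By log-concavity of $f$, the remaining tail is $O(\phi(z+\sqrt{\log n}))$, which is negligible.

Write $c=s-\sigma z_c$. By (2.7), $z_c\ge0$. By Theorem 3.1 and (C.1), $z_c\le b(x)+1$. Put
$$G=\int_c^1f(t)\big(y(t)+ty'(t)/i\big)\,dt>0 .$$
By (B.1), $y'\le xG/\omega$ on $[c,1)$. Hence
$$y(s)\le xG\int_c^s\frac{dt}{\omega(t)},\qquad y'(s)=O(xG/\sigma).$$

We bound the two parts of $G$. Monotonicity and concavity give $y(t)\le y(s)+y'(s)(t-s)_+$. The variable $U_{i:n}$ has mean $i/(n+1)<s$ and variance $O(\sigma^2)$. Therefore
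$$\int_c^1fy\le y(s)+O(xG).$$
For the second part, split the integral at $s$ and use $y'\le y'(s)$ on $[s,1]$:
$$\int_c^1\frac{tfy'}i\,dt\le xG\int_c^s\frac{dt}{t(1-t)}+\frac{y'(s)}{n+1}=O\Big(xG\,\frac{z_c+1}{n\sigma}\Big)=O(xG).$$
Adding these bounds, dividing by $xG$ and using (C.1), we obtain
$$\frac1x\le[1+O(1/\log n)]\int_0^{z_c}\frac{dz}{\phi(z)}+O(1).$$

In particular, $z_c\to\infty$. Since $(1-\Phi(z)^2)/\phi(z)\le2/z$, the last integral equals $\Lambda(z_c)+O(u_n)$. As $x=O(1/\log n)$, it follows that $1/\Lambda(z_c)\le x[1+O(\varepsilon_n)]$. The second part of (3.1) now gives
$$\Phi(-z_c)=\eta(1/\Lambda(z_c))\le\eta(x)[1+O(\varepsilon_n)].$$
The assertion follows from (C.1). $\square$

The next lemma shows that the $i$th critical value is governed by the weights with $k$ near $\kappa_i$. Note that $\kappa_i$ is increasing in $i$, with $1\le\kappa_i\le i$ and $\kappa_n=n$.

**Lemma C.1.** *Uniformly in $1\le i,k\le n$ and in (4.1), the numbers $r_k=r_k(i,c_{i,n}(x))$ satisfy*
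$$r_k=1+O(1/\log n)\quad\text{if }k\le\kappa_i/\log^2n,\qquad r_k\le1/n\quad\text{if }k>\kappa_i\log^2n .$$

**Proof.** Put $\theta=\log(i/(nc_{i,n}(x)))$, which is non-negative by (2.7). For $k\le i$,
$$r_k=e^{k\theta}\prod_{j=0}^{k-1}\Big(1-\frac{j(n-i)}{i(n-j)}\Big).\tag{C.2}$$
If $k\le\lceil\kappa_i/2\rceil$, the $j$th fraction is at most $2j/\kappa_i^2$. The product is then at least $1-k(k-1)/\kappa_i^2\ge\frac12$.

Take $k=\lceil\kappa_i/2\rceil$. We have $w_k(x)r_k\le1$ and $w_k(x)\ge x\Pi_n(x)/n$. Hence $e^{k\theta}\le2n/(x\Pi_n(x))$, and
$$\theta\le C_1(\log n)/\kappa_i$$
for a constant $C_1$. The first assertion now follows from (C.2).

For the second assertion we may assume $2\le k\le i<n$, since otherwise it is trivial or void. The $j$th fraction in (C.2) is then at least $j/(2\kappa_i^2)$. Thus
$$\log r_k\le\frac k{\kappa_i}\Big(C_1\log n-\frac k{8\kappa_i}\Big)\le-\log n$$
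for $k>\kappa_i\log^2n$ and large $n$. $\square$

**Lemma C.2.** *Uniformly in (4.1),*
$$\mathbb P\big(U_{i:n}\le c_{i,n}(x)\text{ for some }i\notin[m_n,n-m_n]\big)=O(xu_n).$$

**Proof.** Consider a block of ranks $j\le i\le l$, and let
$$I=\{k\le n:\ \kappa_j/\log^2n<k\le\kappa_l\log^2n\}.$$
By Lemma C.1, the indices $k\notin I$ contribute at most $1-\Pi_n(x)+o(1)$ to the sum $S_i(c_{i,n}(x))=1$. Since $r_k(i,t)$ decreases in $t$, a rejection at a rank $i$ of the block implies
$$\sum_{k\in I}w_k(x)\,r_k(i,U_{i:n})\ge\Pi_n(x)/2 .$$
By (2.2), a rejection in the block has probability at most
$$\frac2{\Pi_n(x)}\sum_{k\in I}\frac xk=O\big(x\,[\log(\kappa_l/\kappa_j)+u_n]\big).$$
For the blocks $[1,m_n]$ and $[n-m_n,n]$ we have $\kappa_l/\kappa_j=O(\sqrt{m_n})$, and the assertion follows. $\square$

**Proof of Theorem 4.2.** (i) By (2.6), the interval $[x,2x]$ lies in a range of the form (4.1). Put $x'=x(1+C_2\varepsilon_n)$, which is at most $2x$ for large $n$. Since $-\Pi_n'\ge H_n\Pi_n$ on $(0,1)$,
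$$1-\Pi_n(x')\ge\alpha+C_2\,\Pi_n(2x)\,xu_n .$$
By Lemma C.2, we can choose the constant $C_2$ so large that
$$\mathbb P\big(U_{i:n}\le c_{i,n}(x')\text{ for some }i\in[m_n,n-m_n]\big)>\alpha .$$
A test of size at most $\alpha$ must therefore have $c_{i,n}<c_{i,n}(x')$ for some $i\in[m_n,n-m_n]$. For this rank, Theorem 4.1 and (3.1) give
$$\alpha_{i,n}\le\eta(x')[1+O(\varepsilon_n)]=\eta(x)[1+O(\varepsilon_n)].$$
The first two inequalities in (4.2) follow from Theorem 3.1 and the maximin property of $\alpha_n^{\rm loc}$.

(ii) Put $\alpha'=\alpha(1-C_3\varepsilon_n)$. The function $\Pi_n$ is convex on $[0,1]$, so $x_n(\cdot)$ is convex with $x_n(0+)=0$. Hence $x_n(\alpha')\le x(1-C_3\varepsilon_n)$. By (i), with $A+1$ in place of $A$, and by (3.1),
$$\alpha_n^{\rm loc}(\alpha')\le[1+O(\varepsilon_n)]\,\eta(x_n(\alpha'))\le\eta(x)$$
if $C_3$ is large enough. Theorem 3.1 gives the inclusion of the rejection regions. The two rejection regions of probability $\alpha$ thus contain a common event of probability $\alpha'$, which proves the last claim. $\square$

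**Proof of Theorem 5.1.** Put $P_k=\prod_{j\le k}(1-\gamma_j/j)$, so that $w_k=P_{k-1}-P_k$. The formula for the size follows from (2.1). Its limit follows from $\sum_k\gamma_k/k\to\int_0^1h$.

Fix $\delta\in(0,1)$. For a rank $i$, let $x$ be one of the two numbers
$$x_i^\pm=(1\pm\delta)\,h(v_{i,n})/\log n .$$
Put $r_k=r_k(i,c_{i,n}(x))$,
$$I=\{k\le n:\ \kappa_i/\log^2n<k\le\kappa_i\log^2n\},\qquad P^*=P_{\lfloor\kappa_i/\log^2n\rfloor}.$$
The number $P^*$ is bounded away from zero. Since $\sum_{k\in I}1/k=O(u_n)$, we have $P_{k-1}=P^*[1+O(\varepsilon_n)]$ on $I$. Lemma C.1 gives, uniformly in $i$,
$$\sum_{k=1}^nw_kr_k=1-P^*+P^*[1+o(1)]\sum_{k\in I}\frac{\gamma_kr_k}k+o(1).\tag{C.3}$$

The same calculation applies to the constant sequence $\gamma_k\equiv x$, for which the left-hand side equals one. Hence $x\sum_{k\in I}r_k/k\to1$.

For the original sequence, uniform continuity and positivity of $h$ give $\gamma_k/x\to1/(1\pm\delta)$, uniformly in $i$ and $k\in I$. Thus, for large $n$, the sum (C.3) is less than one for $x=x_i^+$ and greater than one for $x=x_i^-$. The critical values $c_{i,n}^h$ of $\varphi_n^h$ therefore satisfy
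$$c_{i,n}(x_i^-)\le c^h_{i,n}\le c_{i,n}(x_i^+),\qquad i=1,\dots,n .\tag{C.4}$$
Since $\delta$ is arbitrary, the claims on the local levels follow from Theorems 3.1 and 4.1 and from (3.1).

Finally, consider any sequence of tests satisfying (5.1). For large $n$, their critical values exceed those of $\varphi_n^{(1-\delta)h}$ at all ranks in $[m_n,n-m_n]$. By (C.4) and Lemma C.2 with $x=2\max h/\log n$, the test $\varphi_n^{(1-\delta)h}$ rejects at the remaining ranks with probability $o(1)$. The lower limit of the sizes is therefore at least $1-\exp(-(1-\delta)\int_0^1h)$. Letting $\delta\downarrow0$ completes the proof. $\square$
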